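\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\conv}{{\rm conv}}

\begin{document}

\title{A Superlinear Communication Lower Bound for Separating\\ Two Convex Hulls and Its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties each hold a subset of a publicly known set of $n$ points in $\mathbb{R}^m$ and must decide if the two convex hulls intersect. Either answer has a certificate of $O(m\log n)$ bits. Braverman, Kol, Moran and Saxena proved that $\Omega(m\log(n/m))$ bits of communication are necessary and that $O(m^2\log m\log n)$ suffice. We prove that $\Omega((m/\log m)^{3/2}\log n)$ bits are necessary, even for randomized protocols, once $n$ exceeds a fixed power of $m$. Thus deciding which alternative of the separating hyperplane theorem holds is polynomially harder than certifying it. The bound extends to the feasibility of linear programs, and to finding a separating hyperplane when one is known to exist. Since a consistent nonlinear classifier can be found with $O(m\log m\log n)$ bits, this gives a negative answer to the question of the same authors on proper learning of halfspaces. We also account for the margin $\delta$. For $n$ a sufficiently large fixed power of $m$ and $2^{-\sqrt m}\le\delta\le 1/n$, the complexity is $m\log(1/\delta)$ up to a power of $\log m$, so the center of gravity method is nearly optimal among all protocols. The proof builds a linear system that uses the same $m$ variables about $\sqrt m$ times, at geometrically decreasing scales.
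\end{abstract}

{\bf Keywords:} Convex Hull, Separating Hyperplane Theorem, Linear Programming, Communication Complexity, Proper Learning, Cutting Plane Methods

\section{Introduction}

The separating hyperplane theorem offers two alternatives for compact convex sets $K,K'\subset\mathbb{R}^m$: a common point, or a hyperplane that passes strictly between them. Kalantari \cite{Kal} gave an algorithmic form of the theorem. His {\it Triangle Algorithm} keeps one point in each set and repeatedly moves one of the two toward a {\it pivot} taken from its own set. When no pivot is left, the bisector of the two points separates the sets.

The search for a pivot involves one set at a time, so the algorithm is a conversation between the owner of $K$, Alice, and the owner of $K'$, Bob. In this article we ask how short any such conversation can be. Fix a set $U$ of $n$ points in the unit ball of $\mathbb{R}^m$, known to both parties. Alice receives $V\subseteq U$, Bob receives $V'\subseteq U$, and
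\begin{equation}
K=\conv(V),\qquad K'=\conv(V').
\end{equation}
A pivot can be named with $\lceil\log n\rceil$ bits. Hence the Triangle Algorithm distinguishes intersecting hulls from hulls at distance at least $\delta$ with $O(\delta^{-2}\log n)$ bits. The center of gravity method needs $O(m\log(1/\delta)\log n)$ bits.

With no promise on the distance, this is the {\it convex set disjointness} problem, studied by Kane, Livni, Moran and Yehudayoff \cite{KLMY}. Braverman, Kol, Moran and Saxena \cite{BKMS} proved that it can always be solved with $O(m^2\log m\log n)$ bits, and that some $U$ requires $\Omega(m\log(n/m))$ bits. Their lower bound is essentially the length of a certificate. If the hulls intersect, then at most $m+2$ of the points show it. If they are disjoint, it suffices to name one of the $n^{O(m)}$ ways in which a hyperplane can split $U$. Consequently, no argument that also bounds the length of certificates can improve on $m\log n$.

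The same gap occurs in learning. Suppose the hulls are promised to be disjoint, and the parties must agree on a function $U\to\{\pm1\}$ that is positive on $V$ and negative on $V'$. Improving on \cite{BBFM,DPSV}, it is shown in \cite[Theorem 2.1]{BKMS} that $O(m\log m\log n)$ bits suffice. The function produced need not be a halfspace. The authors ask whether the same bound can be achieved by a {\it proper} protocol, that is, one whose output is a halfspace.

Communication in convex optimization was first studied by Tsitsiklis and Luo \cite{TL}; see \cite{VWW,Gha} for recent results on linear programs and regression. There a single constraint typically has $m$ coefficients of $\ell$ bits each, so that $\log n$ is of order $m\ell$. A lower bound of order $m^2\ell$ in that setting is therefore of order $m\log n$. On the algorithmic side, Blikstad et al.\ \cite{Bli} used cutting planes to solve bipartite matching with communication nearly linear in the number of vertices. Our result shows that this phenomenon does not extend to all linear programs whose constraints come from a list of polynomial size.

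In Section 2 we prove a theorem that converts Boolean functions into separation problems. In Section 3 we define the function to be converted, and in Section 4 a routing network. In Section 5 we construct and analyze the main linear system. In Section 6 we derive the complexity bounds, and in Section 7 we apply them to related problems. Section 8 lists what remains open.

\subsection{Outline}

Logarithms are to the base two. Protocols may use shared randomness, any number of rounds and unlimited local computation. They must be correct with probability at least $2/3$ on each admissible input. The cost of a protocol is the largest number of bits it exchanges.

\begin{definition}
Let $R(m,n,\delta)$ be the maximum, over all sets $U$ of at most $n$ points in the unit ball of $\mathbb{R}^m$, of the least cost of a protocol that distinguishes $K\cap K'\ne\emptyset$ from $d(K,K')\ge\delta$. Here $d$ is the Euclidean distance. Let $R(m,n)$ be the corresponding quantity for distinguishing $K\cap K'\neq\emptyset$ from $K\cap K'=\emptyset$.
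\end{definition}

Our results are as follows. Throughout, $C$ is an absolute constant, $m\ge C$ and $n\ge m^C$.

\textbf{(i)} For $0<\delta\le m^{-C}$ we prove (Theorem \ref{main})
\begin{equation}\label{mainbound}
R(m,n,\delta)=\Omega\bigg(\min\bigg\{m\log\frac1\delta,\ \Big(\frac{m}{\log m}\Big)^{3/2}\log n\bigg\}\bigg).
\end{equation}
In particular, $R(m,n)=\Omega((m/\log m)^{3/2}\log n)$.

\textbf{(ii)} When $n$ is polynomial in $m$ and $2^{-\sqrt m}\le\delta\le m^{-C}$, this determines $R(m,n,\delta)$ up to a power of $\log m$ (Corollary \ref{tight}).

\textbf{(iii)} Proper learning of halfspaces requires $\Omega((m/\log m)^{3/2}\log n)$ bits, so the question of \cite{BKMS} has a negative answer (Corollary \ref{proper}).

\textbf{(iv)} The same bound holds for linear programming feasibility and for convex hull membership (Corollaries \ref{lp} and \ref{member}).

Table 1 compares these results with the earlier ones. The bounds on $R(m,n)$ still do not meet.

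\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{|l|c|c|c|}
\hline
Task & Lower bound in \cite{BKMS} & Lower bound here & Upper bound in \cite{BKMS}\\
\hline
Test if $K\cap K'=\emptyset$ & $m\log n$ & $(m/\log m)^{3/2}\log n$ & $m^2\log m\log n$\\
Find a separating hyperplane & $m\log n$ & $(m/\log m)^{3/2}\log n$ & --\\
Find any consistent classifier & $m\log n$ & -- & $m\log m\log n$\\
\hline
\end{tabular}
\caption{Bits of communication, up to constant factors, for $n\ge m^C$.}
\end{table}

The idea of the proof is the following; we ignore logarithmic factors. Consider a $\sqrt m\times\sqrt m$ table of bits in which three rows are zero and every other row contains a single one. Finding the zero rows takes order $m$ queries. A linear system with one variable per entry can identify them: each row that is not declared zero must put its mass on an entry equal to one. Only $\sqrt m$ of these $m$ variables are nonzero in the solution. The rest are free to serve, at a much smaller scale, for a second table, then for a third, and so on for $\sqrt m$ tables.

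The difficulty is that the constraints for a later table must spare the variables already in use. If the parties knew which variables these are, the earlier tables would be easy. We therefore store this information in a memory cell whose address is the triple of zero rows. The linear system is forced to find the address, to read the cell, and to route its contents to the variables concerned. A protocol cannot find the address without doing the work.

Several ingredients come from earlier work. Storing a certificate at an address determined by the answer is the {\it cheat sheet} method of Aaronson, Ben-David and Kothari \cite{ABK}. Our Boolean function is a variant of the conjunctions of cheat sheet functions used by Ambainis, Kokainis and Kothari \cite{AKK} to separate communication from partition number, following G\"o\"os, Pitassi and Watson \cite{GPW1}, where the exponent $3/2$ also occurs. We pass from queries to communication by the lifting theorem of \cite{GPW2}. Points on a convex curve encode indices in \cite{KLMY,BKMS}, and networks give small linear formulations in \cite{Goe}. The new step is the realization of such a function by linear inequalities in a dimension far below its query complexity.

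\section{A Theorem for Converting Queries into Separation Problems}

Let $F$ be a Boolean function defined on a subset of $\{0,1\}^N$. Let $Q(F)$ be the least number of input bits that a randomized algorithm must read, in the worst case, to compute $F$ with error at most $1/3$. We use the following theorem of G\"o\"os, Pitassi and Watson \cite{GPW2}. Their simulation is valid for each input separately, so it covers partial functions.

\begin{thm}\label{lift} {\rm (Lifting \cite{GPW2})} Let $q=N^{256}$. For $j=1,\dots,N$, let Alice hold $x_j\in\{1,\dots,q\}$ and let Bob hold $B_j:\{1,\dots,q\}\to\{0,1\}$. Put $\alpha_j=B_j(x_j)$. Every protocol that computes $F(\alpha)$ whenever $\alpha$ is in the domain of $F$ has cost $\Omega(Q(F)\log N)$. $\Box$
\end{thm}

We next describe linear systems in which some inequalities are controlled by input bits.

\begin{definition}\label{guard}
A {\it guarded system} consists of real variables, a list of {\it public} linear inequalities, and a list of {\it rules}. A rule is written
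$$z\le\sigma\quad\text{unless}\quad\alpha_j=\beta.$$
Here $z$ is a variable, called the {\it head}, $\sigma$ is an affine function of the variables, and $\beta\in\{0,1\}$. The statement $\alpha_j=\beta$ is the {\it guard}. Fix $\alpha\in\{0,1\}^N$.

A {\it strong solution} satisfies the public inequalities, has $z\ge0$ and $\sigma\ge0$ in every rule, and has the following property: for each variable $z$, at most one rule with head $z$ has $z>\sigma$, and the guard of that rule is true.

A {\it $(\kappa,\gamma)$-weak solution} violates each public inequality by at most $\gamma$, and satisfies $z\le\kappa\sigma+\gamma$ in each rule whose guard is false.
\end{definition}

In the next theorem the dimension depends on the number of variables only. It does not depend on the number of rules.

\begin{thm}\label{convert}
Let $q=N^{256}$, $\kappa=q^2+1$ and $0<\gamma<1$. Consider a guarded system with $m_0$ variables and a total of $n_0$ public inequalities and rules, whose coefficients and constants are at most $A\ge1$ in absolute value. Suppose that it has a strong solution in $[0,1]^{m_0}$ when $F(\alpha)=1$, and no $(\kappa,\gamma)$-weak solution when $F(\alpha)=0$. Then
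\begin{equation}
R\Big(3m_0+1,\ 2qn_0+2,\ \frac{\gamma}{24m_0q^4A}\Big)=\Omega(Q(F)\log N).
\end{equation}
\end{thm}

\begin{proof}
Let the parties hold inputs as in Theorem \ref{lift}. For each variable $z$ introduce two more, $z'$ and $z''$, and put
$$\Delta_x(z)=z''-2xz'+x^2z,\qquad x=1,\dots,q.$$
Alice takes the public inequalities, and both parties take the trivial inequality $0\ge0$. For each rule they also take
\begin{equation}\label{private}
\text{Alice: }\ \Delta_{x_j}(z)\le q^2\sigma,\qquad\quad
\text{Bob: }\ \Delta_x(z)\ge z-\sigma\ \text{ for all $x$ with } B_j(x)\ne\beta.
\end{equation}
This requires no communication.

Suppose $F(\alpha)=1$, and take a strong solution. For a variable $z$, let $\bar x=x_j$ if there is a rule with head $z$, guard $\alpha_j=\beta$ and $z>\sigma$. Otherwise let $\bar x=1$. Set $z'=\bar xz$ and $z''=\bar x^2z$, so that $\Delta_x(z)=(x-\bar x)^2z$. In a rule with $z\le\sigma$ we have $z-\sigma\le0\le\Delta_x(z)\le q^2\sigma$ for all $x$. In the exceptional rule we have $\Delta_{x_j}(z)=0\le q^2\sigma$. Its guard is true, so each $x$ used by Bob differs from $x_j$, and $\Delta_x(z)\ge z\ge z-\sigma$. Thus all the inequalities have a common solution $\xi\in[0,q^2]^{3m_0}$.

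Conversely, suppose some point violates each inequality by at most $\gamma/2$. If the guard of a rule is false, Bob holds the inequality with $x=x_j$. Combining it with Alice's gives $z\le(q^2+1)\sigma+\gamma$. Hence we have a weak solution, and $F(\alpha)=1$.

We now pass to convex hulls. Let $\theta=\gamma/4$. Associate with the inequality $c^T\xi+c_0\ge0$ the point $(c,c_0+\theta)\in\mathbb{R}^{3m_0+1}$. Let $V$ consist of the points of Alice's inequalities, and $V'$ of the negatives of the points of Bob's. Over all inputs, at most $2qn_0+2$ points occur. They form $U$.

If $F(\alpha)=1$, the linear function with coefficient vector $(\xi,1)$ is at least $\theta$ on $V$ and at most $-\theta$ on $V'$. Hence
$$d(K,K')\ge \frac{2\theta}{q^2\sqrt{3m_0+1}}.$$
If $K$ and $K'$ are disjoint, choose $h=(\xi,h_0)$ and $\tau$ with $h^Tv>\tau$ on $V$ and $h^Tv<\tau$ on $V'$. Since $(0,\theta)\in V$ and $(0,-\theta)\in V'$, we have $h_0>0$. Scale so that $h_0=1$. Then $|\tau|<\theta$, so $\xi$ violates each inequality of either party by less than $2\theta=\gamma/2$, and $F(\alpha)=1$. Thus $F(\alpha)=0$ implies $K\cap K'\ne\emptyset$.

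Every point of $U$ has norm at most $3q^2A\sqrt{3m_0+1}$. Divide by this number and apply Theorem \ref{lift}.
\end{proof}

\section{A Boolean Function and Its Query Complexity}

Let $L$ be a sufficiently large integer, and set
\begin{equation}\label{params}
D=2^L,\qquad G=L^2,\qquad k=\Big\lfloor\frac{D}{2L}\Big\rfloor.
\end{equation}
In particular $DG\le k^2$. Let $T$ be an integer with $1\le T\le k$. The numbers $1,\dots,T$ are called {\it steps}. There are $6k$ {\it rows}, divided into classes $I_1,I_2,I_3$ of size $2k$. An {\it address} is a set of three rows, one from each class. A {\it word} is an element of $\{0,1\}^L$, and $w(b)$ denotes the $b$-th bit of the word $w$. A {\it position} is a pair $(w,g)$, where $w$ is a word and $g\in\{1,\dots,G\}$.

\begin{definition}\label{free}
A sequence of words $w_1,\dots,w_T$ is {\it collision-free} if there are no $s\ne t$ and $\ell\in\{1,\dots,L\}$ such that $s\equiv t\pmod{2^{L-\ell}}$ and $w_s,w_t$ agree in their first $\ell$ bits.
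\end{definition}

Taking $\ell=L$ shows that the words of such a sequence are distinct.

\begin{lemma}\label{room}
Given a step $t$ and words for any of the other steps, at least $D/2$ choices of $w_t$ create no collision with them.
\end{lemma}

\begin{proof}
For each $\ell$, at most $T/2^{L-\ell}$ steps $s\ne t$ are congruent to $t$ modulo $2^{L-\ell}$. Each excludes $2^{L-\ell}$ words. In total at most $LT\le D/2$ words are excluded.
\end{proof}

\begin{definition}\label{plan}
A {\it plan} consists of pairwise disjoint addresses $a_1,\dots,a_T$ and a position $(w_{t,i},g_{t,i})$ for each step $t$ and row $i$, such that $w_{1,i},\dots,w_{T,i}$ is collision-free for every $i$. An input $\alpha$ belonging to this plan has the following bits for each step $t$.
\begin{itemize}
\item A {\it table} of bits $X(t,i,w,g)$, one for each row and position. The bit is $1$ exactly when $i\notin a_t$ and $(w,g)=(w_{t,i},g_{t,i})$.
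\item For each address $a$, a {\it cell} $(t,a)$. It holds bits $Y(t,a,i,b)$ for all rows $i$ and $1\le b\le L$, and a bit $Z(t,a)$. If $a\ne a_t$, its $Y$-bits are $0$ and its $Z$-bit is $1$. In the cell $(t,a_t)$ we have $Y(t,a_t,i,b)=w_{t,i}(b)$, while $Z(t,a_t)$ is arbitrary.
\end{itemize}
On such inputs define $F(\alpha)=\prod_{t=1}^T Z(t,a_t)$.
\end{definition}

Plans exist by Lemma \ref{room}. The function is well defined because $a_t$ is the set of zero rows of the $t$-th table.

\begin{thm}\label{query}
$Q(F)\ge TkDG/324$.
\end{thm}

\begin{proof}
Choose a plan uniformly at random, and let $\alpha$ be its input with all $Z$-bits equal to $1$. Choose a step $t^*$ uniformly and independently, and obtain $\alpha'$ from $\alpha$ by setting $Z(t^*,a_{t^*})=0$. Then $F(\alpha)=1$ and $F(\alpha')=0$. By averaging, some deterministic algorithm with at most $Q(F)$ queries gives different answers on $\alpha$ and $\alpha'$ with probability at least $1/3$. We may assume that it never repeats a query. Let $E_t$ be the event that on $\alpha$ it reads a bit of the cell $(t,a_t)$. Then
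\begin{equation}\label{third}
\frac1T\sum_{t=1}^T\Pr(E_t)\ge\frac13.
\end{equation}

Fix $t$, and condition on the addresses and positions of all other steps. This fixes all bits of those steps. The three rows of $a_t$ are now independent, each uniform among at least $k$ rows of its class. By Lemma \ref{room}, each position $(w_{t,i},g_{t,i})$ is uniform among at least $DG/2$ positions. These positions are independent of one another and of $a_t$.

Define a reference string $\alpha^\circ$ by altering $\alpha$ in two ways. Set $X(t,i,w_{t,i},g_{t,i})=1$ for the three rows $i\in a_t$, and set all $Y$-bits of the cell $(t,a_t)$ to $0$. The string $\alpha^\circ$ is independent of $a_t$. Run the algorithm on $\alpha^\circ$, and consider its first $\lfloor Q_0\rfloor$ queries to bits of step $t$, where $Q_0=kDG/54$.

At most $4Q_0/(DG)$ rows of the table receive $DG/4$ or more of these queries. A query to a row that has so far received fewer than $DG/4$ queries finds a one with conditional probability at most $4/(DG)$. Thus the expected number of rows whose one is found is at most $8Q_0/(DG)$. By independence from $a_t$, the probability that these queries touch one of the three altered table bits or the cell $(t,a_t)$ is at most
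$$\frac{8Q_0}{kDG}+\frac{Q_0}{k^3}\le\frac{8}{54}+\frac1{54}=\frac16.$$

The runs on $\alpha$ and $\alpha^\circ$ make the same queries up to and including the first one that touches any of those bits. Let $Q_t$ be the number of queries to step $t$ in the run on $\alpha$. Removing the conditioning, we get
$$\Pr(E_t)\le\frac16+\Pr(Q_t>Q_0)\le\frac16+\frac{\mathbb{E}\,Q_t}{Q_0}.$$
Since $\sum_tQ_t\le Q(F)$, inequality (\ref{third}) gives $Q(F)\ge TQ_0/6$.
\end{proof}

\section{Routing by Linear Inequalities}

For each row we shall have $T$ words written in binary, each with a mass, and we must deliver each mass to a variable indexed by its word. A variable for every pair of a step and a word would be too expensive. We use a butterfly network instead.

For a word $w$, let $\chi(w)\in\{0,1\}^{2L}$ have coordinates $\lambda=(b,\beta)$, with $\chi(w)_{(b,\beta)}=1$ exactly when $w(b)=\beta$. The input of the network is $u=(u_1,\dots,u_T)$, where $u_t\in\mathbb{R}^{2L}$. For $0\le\ell\le L$, a string $p\in\{0,1\}^\ell$ and a residue $r$ modulo $2^{L-\ell}$, we define a vector $H_\ell(p,r)\in\mathbb{R}^{2L}$.

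Let $H_0(\emptyset,r)=u_t$ if some step $t$ is congruent to $r$ modulo $D$, and $H_0(\emptyset,r)=0$ otherwise. For $\ell\ge1$, $p\in\{0,1\}^{\ell-1}$ and $\beta\in\{0,1\}$, let
\begin{equation}\label{net}
H_\ell(p\beta,r)_\lambda=\sum_{r'}\min\big\{H_{\ell-1}(p,r')_\lambda,\ H_{\ell-1}(p,r')_{(\ell,\beta)}\big\},
\end{equation}
where $r'$ ranges over the two residues modulo $2^{L-\ell+1}$ that reduce to $r$. The output at the word $w$ is $\Phi_w(u)=H_L(w,0)_{(1,w(1))}$.

\begin{definition}
The {\it routing system} with input $u$ has a variable for each coordinate of each $H_\ell(p,r)$, $\ell\ge1$, subject to (\ref{net}) with ``$=$'' replaced by ``$\le$''. The right-hand side is a minimum of four sums, so each condition is written as four linear inequalities. The variable corresponding to $\Phi_w$ is denoted by $f_w$.
\end{definition}

The routing system has $2DL^2$ variables.

\begin{lemma}\label{route}
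Let $w_1,\dots,w_T$ be collision-free, let $c_1,\dots,c_T\in[0,1]$, and put $u_t^*=c_t\chi(w_t)$.

(i) $\Phi_w(u^*)=c_t$ if $w=w_t$, and $\Phi_w(u^*)=0$ if $w$ is none of the $w_t$. The routing system with input $u^*$ has a solution with all variables in $[0,1]$ and $f_w=\Phi_w(u^*)$.

(ii) Let $\Delta,\gamma\ge0$. Suppose each coordinate of $u$ exceeds that of $u^*$ by at most $\Delta$, and each inequality of the routing system with input $u$ is violated by at most $\gamma$. Then $f_w\le\Phi_w(u^*)+D(\Delta+\gamma)$.
\end{lemma}

\begin{proof}
Say that $t$ {\it visits} $(\ell,p,r)$ if $w_t$ begins with $p$ and $t\equiv r\pmod{2^{L-\ell}}$. By Definition \ref{free} and $T\le D$, each triple has at most one visitor. We claim that, on input $u^*$, the vector $H_\ell(p,r)$ equals $u^*_t$ if $t$ is the visitor, and is zero if there is none. This holds for $\ell=0$. In (\ref{net}), a predecessor visited by $t$ contributes $u^*_t$ if $w_t(\ell)=\beta$, and zero otherwise. This proves the claim by induction, and (i) follows.

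The right-hand side of (\ref{net}) is nondecreasing in its arguments. It grows by at most $2e$ when each argument grows by at most $e$. Hence in (ii) each variable of layer $\ell$ exceeds its value in (i) by at most $2^\ell\Delta+(2^\ell-1)\gamma$.
\end{proof}

\section{The Guarded System: Properties and Error Analysis}

Given $\kappa\ge1$, set
\begin{equation}\label{eps}
\epsilon=\frac1{8\kappa GD^2},\qquad\gamma=\epsilon^{4T+2}.
\end{equation}
For a plan, call row $i$ {\it alive at step $t$} if $i\notin a_1\cup\dots\cup a_t$. Let $y^*_{t,i}$ be $1$ if this is so, and $0$ otherwise.

The system below does not depend on the plan. Its variables $y_{t,i}$ are meant to equal $y^*_{t,i}$, and $y_{0,i}$ denotes the constant $1$. The variables $\pi_{t,i,b,\beta}$ and $\zeta_t$ read the cells. The variables $z_{i,w,g}$ carry no step index: all $T$ tables share them. For a step $t$ and an address $a$, put
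$$e_{t,a}=3-\sum_{i\in a}(y_{t-1,i}-y_{t,i}).$$
When $y=y^*$, this is $0$ for $a=a_t$ and at least $1$ for every other address.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Public inequalities} (for all values of the free indices; $s$ and $t$ are steps)

\medskip
{\bf P1.} $0\le y_{t,i}\le1$, \quad $y_{t,i}\le y_{t-1,i}$, \quad $\sum_{i\in I_c}y_{t,i}\ge2k-t$ \ ($c=1,2,3$).

\smallskip
{\bf P2.} $\pi_{t,i,b,\beta}\le y_{t,i}$, \quad $\zeta_t\ge1$.

\smallskip
{\bf P3.} For each row $i$, a routing system with input $(u_t)_{(b,\beta)}=\epsilon^{2t}\pi_{t,i,b,\beta}$ and outputs $f_{i,w}$.

\smallskip
{\bf P4.} $\sum_gz_{i,w,g}\le\frac12\big(\epsilon^s+\epsilon^{-s}f_{i,w}\big)$.

\smallskip
{\bf P5.} $\sum_{w,g}z_{i,w,g}\ge\sum_{t=1}^T\epsilon^ty_{t,i}$.

\medskip
{\bf Rules}

\medskip
{\bf R1.} $z_{i,w,g}\le\epsilon^{t+1}y_{t,i}+\epsilon^{1-t}f_{i,w}$ \quad unless \quad $X(t,i,w,g)=1$.

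\smallskip
{\bf R2.} $\pi_{t,i,b,\beta}\le e_{t,a}$ \quad unless \quad $Y(t,a,i,b)=\beta$.

\smallskip
{\bf R3.} $\zeta_t\le e_{t,a}$ \quad unless \quad $Z(t,a)=1$.
\end{minipage}}
\end{center}

The number of variables is
\begin{equation}\label{dim}
m_0=T+6k(T+2TL+2DL^2+DG)=O(kDG).
\end{equation}
All coefficients and constants are at most $\epsilon^{-T}$ in absolute value.

\begin{remark}
A position used at step $s$ is meant to have $(z,f)=(\epsilon^s,\epsilon^{2s})$, a point of the parabola $f=z^2$. The inequalities P4 are tangents to this parabola. Rule R1 for step $t$ cuts off the point with $s=t$ and keeps the others. By itself this cut is too shallow to be of use, because it also keeps mixtures of earlier and later points. The routing system excludes those mixtures by bounding $f$ from above.
\end{remark}

\begin{lemma}\label{complete}
If $F(\alpha)=1$, the system has a strong solution in $[0,1]^{m_0}$.
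\end{lemma}

\begin{proof}
Take a plan for $\alpha$. Set $y=y^*$, $\zeta_t=1$ and $\pi_{t,i,b,\beta}=y^*_{t,i}\,\chi(w_{t,i})_{(b,\beta)}$. For each row $i$ and each step $s$ at which it is alive, set
$$z_{i,w_{s,i},g_{s,i}}=\epsilon^s,\qquad f_{i,w_{s,i}}=\epsilon^{2s}.$$
This is consistent since the words of a row are distinct. Let all other $z_{i,w,g}$ and $f_{i,w}$ be zero. By Lemma \ref{route}(i) these values extend to a solution of P3. Conditions P1, P2 and P5 are immediate. Since $f_{i,w}=(\sum_gz_{i,w,g})^2$, condition P4 is the arithmetic-geometric mean inequality.

Both sides of every rule are nonnegative, so only positive heads need attention. Suppose $z_{i,w,g}=\epsilon^s$, and consider R1 for step $t$. If $t<s$, then $y_{t,i}=1$ and $\epsilon^{t+1}\ge\epsilon^s$. If $t>s$, then $\epsilon^{1-t}f_{i,w}=\epsilon^{2s+1-t}\ge\epsilon^s$. So the inequality can fail only for $t=s$, and there the guard is true.

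The heads of R2 and R3 are $0$ or $1$. Their inequalities can therefore fail only when $a=a_t$ and the head equals $1$. In R2 this means $\beta=w_{t,i}(b)$, so the guard is true. In R3 the guard is true because $F(\alpha)=1$.
\end{proof}

\begin{thm}\label{sound}
Let $\alpha$ be in the domain of $F$. If the system has a $(\kappa,\gamma)$-weak solution, then $F(\alpha)=1$.
\end{thm}

\begin{proof}
Take a plan for $\alpha$ and a weak solution. Put $\eta_t=\epsilon^{4(T-t)+1}$, so that $\gamma\le\epsilon\eta_t$ for all $t\ge0$. We prove by induction on $t$ that
\begin{equation}\label{ind}
|y_{t,i}-y^*_{t,i}|\le\eta_t\quad\text{for every row } i.
\end{equation}
This is trivial for $t=0$. Let $t\ge1$ and assume (\ref{ind}) for all smaller indices. Then
\begin{equation}\label{addr}
e_{s,a_s}\le3(\eta_{s-1}+\eta_s)\le6\eta_s,\qquad1\le s<t.
\end{equation}

Fix $i\in a_t$ and write $y=y_{t,i}$. We claim that $y<\epsilon\eta_t$. Suppose instead that $y\ge\epsilon\eta_t$. Then
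\begin{equation}\label{small}
\gamma\le\epsilon^{4t}y,\qquad\eta_s\le\epsilon^{4(t-s)-1}y\quad(s<t).
\end{equation}
We derive a contradiction in three stages.

{\bf The routing system.} Let $1\le s<t$. Row $i$ is alive at step $s$, because the addresses are disjoint. If $\beta\ne w_{s,i}(b)$, the guard of R2 at $(s,a_s)$ is false, so (\ref{addr}) gives $\pi_{s,i,b,\beta}\le6\kappa\eta_s+\gamma$. If $\beta=w_{s,i}(b)$, then P2 gives $\pi_{s,i,b,\beta}\le1+\eta_s+\gamma$. In both cases
$$\pi_{s,i,b,\beta}\le\chi(w_{s,i})_{(b,\beta)}+7\kappa\eta_s.$$
By (\ref{small}) and $7\kappa\le1/\epsilon$,
$$\epsilon^{2s}\cdot7\kappa\eta_s\le\epsilon^{2t+2(t-s)-2}y\le\epsilon^{2t}y.$$
For $s\ge t$, conditions P1 and P2 give $\pi_{s,i,b,\beta}\le y+T\gamma\le2y$, so the corresponding input is at most $2\epsilon^{2t}y$.

Apply Lemma \ref{route}(ii) with $c_s=\epsilon^{2s}$ for $s<t$, with $c_s=0$ for $s\ge t$, and with $\Delta=2\epsilon^{2t}y$. Since $\gamma\le\epsilon^{2t}y$, we obtain
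\begin{equation}\label{fbound}
f_{i,w}\le
\begin{cases}
\epsilon^{2s}+3D\epsilon^{2t}y,&\text{if $w=w_{s,i}$ for some $s<t$;}\\
3D\epsilon^{2t}y,&\text{otherwise.}
\end{cases}
\end{equation}

{\bf An upper bound on the mass of the row.} If $w=w_{s,i}$ with $s<t$, use P4 for this $s$. Since $2t-s\ge t+1$ and $\gamma\le\epsilon^{t+1}y$, inequality (\ref{fbound}) gives
$$\sum_gz_{i,w,g}\le\epsilon^s+\tfrac32D\epsilon^{2t-s}y+\gamma\le\epsilon^s+3D\epsilon^{t+1}y.$$
For any other $w$, use R1 for step $t$. Its guard is false for every $g$, because row $i$ of the $t$-th table is zero. Hence
$$z_{i,w,g}\le\kappa(1+3D)\epsilon^{t+1}y+\gamma\le5\kappa D\epsilon^{t+1}y.$$
Summing over all positions,
\begin{equation}\label{up}
\sum_{w,g}z_{i,w,g}\le\sum_{s=1}^{t-1}\epsilon^s+5\kappa GD^2\epsilon^{t+1}y.
\end{equation}

{\bf A lower bound on the mass of the row.} We have $y_{s,i}\ge1-\eta_s$ for $s<t$, and $y_{s,i}\ge-\gamma$ for $s>t$. By (\ref{small}), the numbers $\gamma$ and $\epsilon^s\eta_s$, $s<t$, are all at most $\epsilon^{t+1}y$. So P5, which holds up to $\gamma$, gives
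\begin{equation}\label{low}
\sum_{w,g}z_{i,w,g}\ge\sum_{s=1}^{t-1}\epsilon^s+\epsilon^ty-T\epsilon^{t+1}y.
\end{equation}
Compare (\ref{up}) with (\ref{low}) and divide by $\epsilon^ty>0$. We get $1\le(5\kappa GD^2+T)\epsilon\le3/4$, a contradiction. The claim is proved.

We can now complete the induction. If $i\in a_1\cup\dots\cup a_{t-1}$, then $y_{t,i}\le\eta_{t-1}+\gamma\le2\epsilon^4\eta_t\le\epsilon\eta_t$. Together with the claim, this shows that every row not alive at step $t$ has $-\gamma\le y_{t,i}\le\epsilon\eta_t$. Each class contains exactly $t$ such rows. For a row $i$ alive at step $t$, condition P1 then gives
$$1+\gamma\ge y_{t,i}\ge(2k-t-\gamma)-t\epsilon\eta_t-(2k-t-1)(1+\gamma)\ge1-2k\epsilon\eta_t\ge1-\eta_t.$$
This proves (\ref{ind}).

It follows that $e_{t,a_t}\le6\eta_t\le6\epsilon$ for every step $t$. If $Z(t,a_t)=0$, then P2 and R3 give $1-\gamma\le\zeta_t\le6\kappa\epsilon+\gamma$, which is impossible by (\ref{eps}). Hence $F(\alpha)=1$.
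\end{proof}

\section{Complexity of Testing Intersection or Separation}

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that for all $m\ge C$, $n\ge m^C$ and $0<\delta\le m^{-C}$,
$$R(m,n,\delta)\ge c\,\min\bigg\{m\log\frac1\delta,\ \Big(\frac m{\log m}\Big)^{3/2}\log n\bigg\}.$$
In particular, $R(m,n)\ge c\,(m/\log m)^{3/2}\log n$.
\end{thm}

\begin{proof}
By (\ref{dim}) there is a constant $C_0$ such that $3m_0+1\le C_0kDG$ for all $T\le k$. Choose the largest $L$ with $C_0kDG\le m$. Increasing $L$ by one multiplies $kDG$ by a bounded factor. Since $kDG=\Theta(D^2L)$, we get
\begin{equation}\label{sizes}
kDG=\Theta(m),\qquad L=\Theta(\log m),\qquad k=\Theta\bigg(\frac{\sqrt m}{\log^{3/2}m}\bigg).
\end{equation}
There are $8k^3$ addresses. Thus the number of input bits of $F$, and the total number $n_0$ of public inequalities and rules, are $O(k^5L+k^2DG)$. Both are at most $m^3$ when $m$ is large.

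Let $\nu\ge m^{1536}$ be an integer, and let $1\le T\le k$. Add irrelevant input bits to $F$ until it has $N=\lfloor\nu^{1/512}\rfloor\ge m^3$ of them. This does not change $Q(F)$. Set $q=N^{256}\le\sqrt\nu$ and $\kappa=q^2+1$. By Lemma \ref{complete} and Theorem \ref{sound}, the system of Section 5 satisfies the hypotheses of Theorem \ref{convert} with $A=\epsilon^{-T}$.

The number of points produced is at most $2qn_0+2\le\nu$. Since $1/\epsilon\le\nu^2$, the margin produced is at least $\nu^{-C_1T}$ for an absolute constant $C_1\ge1$. Append zero coordinates to reach dimension $m$. Theorems \ref{convert} and \ref{query}, together with (\ref{sizes}), give
\begin{equation}\label{family}
R\big(m,\nu,\nu^{-C_1T}\big)=\Omega(TkDG\log N)=\Omega(mT\log\nu).
\end{equation}

Now take $C\ge1536\,C_1$ sufficiently large, and choose
$$\nu=\min\big\{n,\lfloor\delta^{-1/C_1}\rfloor\big\},\qquad T=\min\bigg\{k,\Big\lfloor\frac{\log(1/\delta)}{C_1\log\nu}\Big\rfloor\bigg\}.$$
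Then $m^{1536}\le\nu\le n$, $T\ge1$ and $\nu^{-C_1T}\ge\delta$. Thus (\ref{family}) is a lower bound on $R(m,n,\delta)$. If $\nu<n$ or $T<k$, then $T\log\nu=\Omega(\log(1/\delta))$. Otherwise $T\log\nu=k\log n$. This proves the first assertion. The second follows by taking $\delta$ small, since $R(m,n)\ge R(m,n,\delta)$.
\end{proof}

For comparison we record the standard cutting plane bound; see \cite{VWW,Bli} for similar protocols.

\begin{prop}\label{cog}
For $0<\delta\le1/2$, $R(m,n,\delta)=O(m\log(1/\delta)\log n)$, and the protocol is deterministic.
\end{prop}

\begin{proof}
The parties maintain a convex set of pairs $(h,\tau)$, initially $P=\{(h,\tau):\Vert h\Vert\le1,\ |\tau|\le1\}$. In each round they test whether its centroid satisfies $h^Tv>\tau$ on $V$ and $h^Tv<\tau$ on $V'$. If so, the hulls are disjoint. If not, one party names a point $v$ at which the test fails, and both impose the corresponding inequality. By Gr\"unbaum's theorem \cite{Gru}, this multiplies the volume by at most $1-1/e$.

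If $d(K,K')\ge\delta$, some $(h_*,\tau_*)\in P$ satisfies all these inequalities with slack at least $\delta/2$. Every point of $(1-\delta/8)(h_*,\tau_*)+(\delta/8)P$ then satisfies them strictly. This set has a fraction $(\delta/8)^{m+1}$ of the volume of $P$. So if $O(m\log(1/\delta))$ rounds pass without success, the parties report intersection.
\end{proof}

\begin{cor}\label{tight}
Fix $C'\ge C$. For $m\ge C$, $m^C\le n\le m^{C'}$ and $2^{-\sqrt m}\le\delta\le m^{-C}$, the quantity $R(m,n,\delta)$ is
$$\Omega\bigg(\frac{m\log(1/\delta)}{\sqrt{\log m}}\bigg)\qquad\text{and}\qquad O\big(m\log(1/\delta)\log m\big).\quad\Box$$
\end{cor}

\section{Complexity of Related Problems}

In this section $m\ge C$ and $n\ge m^C$. We use the instances from the proof of Theorem \ref{main} with $\nu=n$ and $T=k$.

\subsection{The Case of Hulls Known to Be Disjoint}

\begin{cor}\label{proper}
There is a set $U\subset\mathbb{R}^m$ of at most $n$ points with the following property. Suppose a protocol ends with both parties knowing a halfspace that contains $V$ and misses $V'$, with probability at least $2/3$, whenever $K\cap K'=\emptyset$. Then its cost is $\Omega((m/\log m)^{3/2}\log n)$.
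\end{cor}

\begin{proof}
Run the protocol on an arbitrary pair $V,V'$, stopping it if it exceeds its cost. Each party checks its own points against the halfspace it has obtained. The parties also check that they have obtained the same labeling of $U$; this takes $O(1)$ bits, by comparing two random parities. They report that the hulls are disjoint if all checks pass. Disjoint hulls are accepted with probability at least $2/3$. If the hulls intersect, no single halfspace passes both local checks, so they are accepted with probability at most $1/4$. Now apply Theorem \ref{main}.
\end{proof}

By the upper bound of \cite{BKMS}, requiring the classifier to be linear can therefore multiply the necessary communication by $\Omega(\sqrt m/\log^{5/2}m)$. The corollary also applies to agreeing on a {\it witness pair} in the sense of \cite{Kal}, since the bisector of such a pair is a separating hyperplane.

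\subsection{The Case of Two Systems of Linear Inequalities}

\begin{cor}\label{lp}
There is a list of at most $n$ linear inequalities in $m$ variables such that, when each party holds a sublist, testing the feasibility of the union costs $\Omega((m/\log m)^{3/2}\log n)$ bits.
\end{cor}

\begin{proof}
The proof of Theorem \ref{convert} shows that the public inequalities together with (\ref{private}) are feasible exactly when $F(\alpha)=1$. Apply Theorems \ref{lift} and \ref{query} as in (\ref{family}).
\end{proof}

\subsection{The Case of a Convex Hull and a Point}

\begin{cor}\label{member}
There is a set $W\subset\mathbb{R}^m$ of at most $n$ points such that, when the parties hold $S,S'\subseteq W$, testing if $0\in\conv(S\cup S')$ costs $\Omega((m/\log m)^{3/2}\log n)$ bits. Consequently, a randomized streaming algorithm that tests if the hull of a subset of $W$ contains the origin, using $p$ passes and $s$ bits of memory, has $ps=\Omega((m/\log m)^{3/2}\log n)$.
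\end{cor}

\begin{proof}
In the proof of Theorem \ref{convert}, before the final scaling, take $S=V$ and $S'=-V'$. If $F(\alpha)=1$, the linear function given by $(\xi,1)$ is positive on $S\cup S'$, so the origin is outside the hull. If $F(\alpha)=0$, there is a point $v\in K\cap K'$. Then $v$ and $-v$ both lie in $\conv(S\cup S')$, and so does the origin. The parties can simulate a streaming algorithm on $S$ followed by $S'$ by exchanging its memory contents at most $2p$ times.
\end{proof}

Thus, even for polynomially many points, an algorithm with memory nearly linear in $m$ needs $\sqrt m/\log^{O(1)}m$ passes.

\section{Conclusions and Future Work}

We have shown that testing two convex hulls for intersection can require polynomially more communication than the length of a certificate for either answer. We have also shown that finding a separating hyperplane can require polynomially more communication than finding an arbitrary consistent classifier. For polynomially many points and margins from a small inverse power of $m$ down to $2^{-\sqrt m}$, the complexity is now known up to logarithmic factors. The following problems remain.

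{\bf (1)} The exponent of $m$ in $R(m,n)$ lies between $3/2$ and $2$, and we have not determined it. Our construction stops at $3/2$ because each step uses up a word in every row and all the variables of three rows. Longer rows relieve the first loss and aggravate the second.

{\bf (2)} Our inequalities have coefficients as large as $n^{\Theta(T)}$. It would be interesting to know if a bound superlinear in $m\log n$ holds for a domain with small integer coordinates, such as $U=\{0,1\}^m$.

{\bf (3)} The large exponent in the hypothesis $n\ge m^C$ comes mainly from the lifting theorem. A direct argument might reach $n$ close to $m^2$.

\end{document}
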